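# CAUSAL STATES HIDDEN FROM THE DISCOUNTED OCCUPANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent state that predicts the discounted occupancy of future observations, and forgets everything else, is a recently proposed estimate of the causal state. On any fixed finite process the estimate is exact outside a finite set of discounts, but a learner picks its discount before it knows the process. In this paper, we ask how much the state can lose at a given discount, and determine the answer exactly. For $\gamma\le1/2$ it loses nothing on any finite ergodic process. For every $\gamma>1/2$ its worst-case loss is $\log\frac1{1-\gamma}$ nats of next-observation information per step, which is the guarantee available with no recurrence at all. We further determine the loss, up to a universal additive constant, under two natural repairs. Several discounts act like the single horizon $1/\sum(1-\gamma)$, and all horizons of at least $K$, predicted together to relative precision $\epsilon$, act like the single horizon $K/\log(1/\epsilon)$. A generic discount therefore secures sufficiency only at a precision exponential in the horizon, whereas one extra head with $\gamma<1/2$ secures it stably.

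## 1 INTRODUCTION

A learner that discards whatever its prediction target does not need is only as good as that target. The next observation is a safe target, since a recurrent state that predicts it exactly determines the whole law of the future, and with it the *causal state* (Shalizi & Crutchfield, 2001). It can be a weak training signal, however, when the important events are many steps away.

Action-free Causal State Inference (ACSI; Anonymous, 2027) therefore predicts the $\gamma$-discounted occupancy of future observation–reward pairs, called *words*, and uses noise to erase the rest. Different futures can share an occupancy, and ACSI relies on recurrence to separate them, because two merged histories must keep equal occupancies after every continuation. Its Proposition 3 shows that this closure recovers the causal states of a given finite process for all but finitely many $\gamma$.

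That result does not say whether exceptional discounts exist, where they lie, or what they cost. We reverse its quantifiers, fixing the discount and asking *how much of the causal state a process can hide from it*.

- **All or nothing.** Closure recovers every causal state when $\gamma\le1/2$. For every $\gamma>1/2$ it adds nothing in the worst case, and the loss per step is exactly the logarithm of the horizon (Theorem 1). The hidden information can account for almost all the reward (Corollary 2).
- **Horizons combine in parallel.** Heads with horizons $K_1,\dots,K_k$ lose as much as one head with horizon $(\sum_i1/K_i)^{-1}$, up to a constant independent of their number and placement (Theorem 2).
- **Precision counts like heads.** A continuum of long horizons predicted to relative precision $\epsilon$ is worth about $\log(1/\epsilon)$ exact heads (Theorem 3).

Appendix A discusses related work, and Appendix B contains all proofs.

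## 2 Formulation and Theory of the Occupancy State

A *machine* has a finite alphabet of words, a finite set of states, a next-word law $q_s$ at each state $s$, and a deterministic update $s\mapsto sw$ for each word $w$ in the support of $q_s$. Every state is reachable from every other. Once the starting state is fixed, the state is a function of the history, and the causal states are the classes of states with the same law of the future. Writing $p_j(s)$ for the law of the $(j+1)$-st word emitted from $s$, the occupancy at discount $\gamma$, or *horizon* $1/(1-\gamma)$, is

$$m_\gamma(s)=(1-\gamma)\sum_{j\ge0}\gamma^jp_j(s)=(1-\gamma)q_s+\gamma\sum_wq_s(w)\,m_\gamma(sw).\tag{1}$$

An *encoder* is a map $\phi$ on states that is closed under updates: if $\phi(s)=\phi(s')$, then $q_s$ and $q_{s'}$ have the same support, and $\phi(sw)=\phi(s'w)$ for every $w$ in it. For a finite nonempty set $\Gamma\subset(0,1)$, the *occupancy state* identifies two states when they admit the same continuations and have equal occupancies at every $\gamma\in\Gamma$ after each continuation, including the empty one. It is the coarsest encoder from which these occupancies can be read. For one discount it is the relation $\approx_\gamma$ of Anonymous (2027).

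Let $S$ have the stationary law and let $W\sim q_S$. The *loss* of an encoder is

$$\ell(\phi)=I\big(W;S\mid\phi(S)\big)=H\big(W\mid\phi(S)\big)-H(W\mid S),\tag{2}$$

the excess log loss per step of the best next-word head on $\phi$. Coarsening cannot decrease it. By closure and the chain rule, it vanishes exactly when $\phi$ determines the causal state. We write $L_n(\Gamma)$ for the supremum of the loss of the occupancy state over machines with at most $n$ words, and $L(\Gamma)=\sup_nL_n(\Gamma)$. Logarithms are natural, and $\log^+=\max\{\log,0\}$.

**When closure is enough.** Whether anything can be hidden depends only on the roots of polynomials with small coefficients.

**Proposition 1 (Exceptional sets of discounts).** *The following are equivalent:* (i) $L(\Gamma)>0$; (ii) $L_2(\Gamma)>0$; (iii) *some real polynomial $1+\sum_{j\ge1}a_jz^j$ with all $|a_j|<1$ vanishes on $\Gamma$.*

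**One discount.** For $\Gamma=\{\gamma\}$, condition (iii) says that $\gamma/(1-\gamma)>1$. One might expect the loss to grow gradually beyond this threshold, but it jumps to its largest possible value.

**Theorem 1 (All or nothing).** *For every $\gamma\in(0,1)$,*

$$L(\{\gamma\})=\begin{cases}0,&\gamma\le1/2,\\[2pt]\log\dfrac1{1-\gamma},&\gamma>1/2.\end{cases}$$

The second value is already guaranteed by using $m_\gamma$ itself as the next-word prediction. Above the threshold, closure under all continuations does not improve on that guarantee.

**Several discounts.** Further heads give more views of the same future. Their combined effect is governed by the *parallel horizon*

$$K_\Gamma=\Big(\sum_{\gamma\in\Gamma}(1-\gamma)\Big)^{-1}.$$

**Theorem 2 (Horizons combine in parallel).** *For every finite nonempty $\Gamma\subset(0,1)$ and every $n\ge2$,*

$$L_n(\Gamma)=\log^+\min\{n,K_\Gamma\}+O(1),$$

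*where the error is bounded by a universal constant. In particular, $L(\Gamma)=\log^+K_\Gamma+O(1)$. Explicitly, $L(\Gamma)\le\log\max\{4,8K_\Gamma\}$.*

When $n\le K_\Gamma$, the occupancy state can thus lose all but a constant of the $\log n$ nats that a word carries. The same quantity decides, up to constants, when the loss vanishes.

**Corollary 1 (Number of heads).** *If $1/K_\Gamma\le1/4$ then $L(\Gamma)>0$, and if $1/K_\Gamma\ge2.1$ then $L(\Gamma)=0$. With horizons in $[K,2K]$, sufficiency on all machines therefore takes $\Theta(K)$ distinct heads.*

**Finite precision.** A discount drawn from a density almost surely avoids the exceptional set of any fixed machine, but this helps only if predictions are very precise. Call an encoder *$(K,\epsilon)$-accurate* if $\phi(s)=\phi(s')$ implies

$$m_\gamma(s)(w)\le(1+\epsilon)\,m_\gamma(s')(w)\quad\text{for all words }w\text{ and all }\gamma\in[1-1/K,1).$$

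Let $L_n(K,\epsilon)$ be the supremum of $\ell(\phi)$ over such encoders of machines with at most $n$ words.

**Theorem 3 (Precision counts like heads).** *For all $K\ge2$, $n\ge2$ and $0<\epsilon\le1/e$,*

$$L_n(K,\epsilon)=\log^+\min\Big\{n,\frac K{\log(1/\epsilon)}\Big\}+O(1),$$

*where the error is bounded by a universal constant.*

## 3 Hiding a State from the Occupancy

The lower bounds come from three machines with a common mechanism. A hidden part of the history steers the next word, and later words cancel its effect on the occupancy. The cancellation responds only to the word that was emitted, so the encoder never needs to know what steered it.

**The sign machine: one hidden bit.** Take a polynomial $f(z)=1+\sum_{j=1}^da_jz^j$ with $|a_j|<1$ and a number $\delta\in(0,1)$. The words are $\pm1$. An episode emits a fair sign $\theta$, then a sign $y$ with mean $(1-\delta)\theta$, then $d$ signs that are independent given $y$, with means $a_1y,\dots,a_dy$. The states are a start state, two states holding $\theta$, and $2d$ states holding $y$ and the position. The encoder merges the two states holding $\theta$.

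**The set machine: the full loss at almost every step.** Fix $\gamma>1/2$, put $\kappa_i=1+\gamma+\dots+\gamma^{i-1}$, and let $i_0$ be the least index with $\kappa_{i_0}\ge2$. Choose $N\ge i_0$, $M\ge2$ and $\delta\in(0,1)$. For $i_0\le l\le N$ we use three laws on subsets of $[M]=\{1,\dots,M\}$, each of which includes elements independently:

- $\nu_l$ includes every element with probability $1/\kappa_l$.
- $\nu_l^\theta$ does the same, except that it includes $\theta\in[M]$ with probability $1-\delta$.
- $D_l(A)$ includes no element of $A$, and every other element with probability $1/(\kappa_l-1)$.

The last law exists because $\kappa_l\ge2$, which is where the threshold $1/2$ enters.

A word consists of one subset for each $l$ and a *cue* in $[M]$. An episode counts $i$ down from $N$ to $1$. The state holds $i$, the cue $\theta$ of the previous word, and stored sets $A_l$ for the indices $l>i$. The components of the next word are independent. Its cue has the uniform law $U$, and its $l$-th subset has law

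$$\nu_l\ \text{ if }l<i,\qquad\nu_i^\theta\ \text{ if }l=i,\qquad D_l(A_l)\ \text{ if }l>i.\tag{3}$$

If $i\ge i_0$, the $i$-th subset is then stored as $A_i$. After step $1$ the stored sets are cleared and the count restarts. The encoder drops $\theta$.

**The verse machine: many discounts and few words.** Take $n\ge5$ words, with indicator vectors $e_w$ and uniform law $u$, and a real polynomial

$$G(z)=1-z+\sum_{j=1}^dg_jz^j,\qquad\sum_j|g_j|\le\frac1{10n}.\tag{4}$$

An episode consists of a *verse* and a *coda*. It maintains vectors $y_t\in\mathbb R^n$, zero for $t\le0$, and $r_t=u+\sum_jg_jy_{t-j}$. During the verse, emitting $w_t$ sets

$$y_t=y_{t-1}+e_{w_t}-r_t.\tag{5}$$

The verse has $B$ blocks of length $2n$. At the start of a block, a fixed rule rounds each number $2-y(w)$ up or down to an integer $c(w)$, keeping the total $2n$. The block may be any arrangement of $c(w)$ copies of each word $w$. Let $V$ be the set of verses so obtained. During the coda, $y_t$ moves linearly to zero in $4n$ steps and stays there for $d$ more, and words are drawn independently from the laws $r_t+y_t-y_{t-1}$.

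Given the previous verse $v$, the next verse has law $(1-\delta)\mathbf 1_v+\delta\,\mathrm{Unif}(V)$ and is emitted word by word from its conditional laws. During a verse the state is $v$ together with the current prefix, and the encoder drops $v$. During a coda both the state and the encoder hold the verse just completed and the position. The process nearly always repeats itself, but the encoder meets each verse as if it were new.

**Lemma 1 (Hidden verses).** *The verse machine is well defined. For large $B$ and small $\delta>0$, its encoder has loss at least $\log(n/4)$. For every $\gamma\in(0,1)$, every word $w$, and all states with $\phi(s)=\phi(s')$,*

$$|m_\gamma(s)(w)-m_\gamma(s')(w)|\le10\,|G(\gamma)|,\qquad m_\gamma(s)(w)\ge\frac1{2n}-10(1-\gamma).\tag{6}$$

## 4 Consequences for Causal State Inference

**Is the default discount exceptional?** ACSI uses $\gamma=0.95$, a root of $1-\frac{400}{741}(z+z^2)$. The corresponding sign machine has seven states and two words. Its occupancy state merges two causal states whose next words are opposite and, for small $\delta$, almost certain. The merge leaves every occupancy prediction exact. By Theorem 1, the worst case at this discount is $\log20$ nats, about 4.3 bits, per step.

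**Does the hidden information matter for control?** It can account for almost all the reward.

**Corollary 2 (Loss of control).** *For every $\gamma>1/2$ and $\eta>0$ there is a finite environment with rewards in $\{0,1\}$ such that, when states are defined from the words of the uniform policy, some policy on the causal state has average reward at least $1-\eta$, while every policy on the occupancy state has average reward at most $\eta$.*

**What repairs the target?** By Theorems 2 and 3, a few more long horizons do not, and neither does a random long horizon at moderate precision. One short horizon does, with a stability constant independent of the machine.

**Proposition 2 (A short head is stable).** *Let $\gamma<1/2$, and let $\phi$ be an encoder with $\|m_\gamma(s)-m_\gamma(s')\|_1\le\epsilon$ whenever $\phi(s)=\phi(s')$. Then all such pairs satisfy $\|q_s-q_{s'}\|_1\le\frac{1+\gamma}{1-2\gamma}\,\epsilon$.*

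## 5 Conclusion and Limitations

Recurrence makes the discounted occupancy a sufficient target on all finite ergodic processes exactly up to horizon two. Beyond it, the worst-case loss is the logarithm of the horizon. Additional heads and additional precision reduce it only by shortening an effective horizon. A long head can supply the training signal while a short one supplies the guarantee.

**Limitations.** These are worst-case statements about what a target permits an encoder to forget, and they do not describe what gradient training finds. They are consistent with Proposition 3 of Anonymous (2027) and with its experiments, for which that paper certifies that occupancy separates the causal states. The supremum in Theorem 1 is approached with growing alphabets. The additive constants in Theorems 2 and 3 are large and not sharp.

## A Related Work

**Recursive sufficiency and partial models.** One-step prediction with a recursive update gives full sufficiency (Shalizi & Crutchfield, 2001; see Wieck-Sosa & Shalizi, 2026, for a recent treatment). Prediction profile models (Talvitie & Singh, 2011) and general value function networks (Schlegel et al., 2021) maintain only selected predictions, and the former can be much smaller than a generative model. The closest result is Proposition 3 of Anonymous (2027), whose linear system is the starting point of our Proposition 1. To our knowledge, neither the threshold nor the worst-case loss of the occupancy state was known.

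**Successor representations.** The successor representation (Dayan, 1993) of a Markov chain determines its transitions at every discount, and Lehnert & Littman (2020) obtain bisimulations from representations that predict rewards and their own successor features. There the occupancy is that of the state itself, whereas here it is that of the words. Multi-scale versions recover timing by inverting a Laplace transform (Momennejad & Howard, 2018; Tano et al., 2020). Our lower bounds apply to every decoder, including one that reads the whole recurrent state.

**Power series and noise shaping.** Roots of series with bounded coefficients were studied by Beaucoup et al. (1998) and Borwein et al. (1999), and Corollary 1 follows from Proposition 1 by classical arguments of that kind. The scale $e^{-\Theta(K)}$ for such series on $[1-1/K,1)$ is due to Borwein et al. (1999) and Güntürk (2005). Theorem 3 determines how much information is hidden at each precision. Recursion (5) is a vector form of sigma-delta quantization (Güntürk, 2003), in which we leave the order within each block free. The disjointness kernel $D_l$ comes from the spectral study of intersecting families (Friedgut, 2008). The upper bounds use normalized maximum likelihood (Shtarkov, 1987) and a discrete form of the extremal representations of moment theory (Karlin & Studden, 1966).

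## B Proofs

We prove the criterion and the exact loss first, followed by the lower and then the upper bounds of Theorems 2 and 3. Two facts about the disc $\mathbb D_\mu=\{z:|z-(1-\mu)|<\mu\}$, $0<\mu<1$, are used repeatedly. The identity $\mu(1-|z|^2)-(1-\mu)|1-z|^2=\mu^2-|z-(1-\mu)|^2$ gives

$$|1-z|^2\le\frac{2\mu}{1-\mu}\,(1-|z|)\quad\text{on }\mathbb D_\mu.\tag{7}$$

If $P$ is analytic with $|P|\le C$ on $\mathbb D_\mu$, and vanishes at distinct points $1-\lambda_i$ with $0<\lambda_i<\mu$, then Jensen's formula gives

$$|P(1-\mu)|\le C\prod_i(1-\lambda_i/\mu)\le C\exp\Big(-\sum_i\lambda_i/\mu\Big).\tag{8}$$

### B.1 When closure is enough (Propositions 1 and 2, Corollary 1)

**Lemma 2 (From series to polynomials).** *Suppose $1+\sum_{j\ge1}a_jz^j$ vanishes on $\Gamma$, where $a_j\in[-1,1]$ and the Cesàro means of $(a_j)$ tend to zero. Then condition* (iii) *of Proposition 1 holds.*

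*Proof.* Let $Z\subset\mathbb R^\Gamma$ consist of the vectors $(\sum_{j\ge1}a'_j\gamma^j)_{\gamma\in\Gamma}$ with $a'$ finitely supported and $|a'_j|<1$. It is convex and symmetric, and it is open by invertibility of the Vandermonde matrix. If (iii) fails, the all-ones vector lies outside $Z$. Separation then gives $\alpha\ne0$ such that $c_j=\sum_\gamma\alpha_\gamma\gamma^j$ satisfies $c_0\ge\sum_{j\ge1}|c_j|$. Hence

$$0=c_0+\sum_{j\ge1}a_jc_j\ge\sum_{j\ge1}(|c_j|+a_jc_j),$$

and every term on the right is zero. For large $j$ the number $c_j$ has a fixed nonzero sign, so $a_j$ is eventually constant and equal to $\pm1$. This contradicts the hypothesis. □

*Proof of Proposition 1.* That (ii) implies (i) is immediate.

Assume (i). In some machine, the occupancy state merges $s,s'$ with $\Delta=q_s-q_{s'}\ne0$. By closure, $m_\gamma(sw)=m_\gamma(s'w)$ on their common support. Subtracting the two instances of (1) gives

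$$\Delta+\sum_{j\ge1}\gamma^j\sum_w\Delta(w)\,p_{j-1}(sw)=0\qquad(\gamma\in\Gamma).$$

Take the inner product with $\operatorname{sign}(\Delta)/\|\Delta\|_1$. The result is a series $1+\sum a_jz^j$ with $|a_j|\le1$ that vanishes on $\Gamma$. By irreducibility, the Cesàro limit of $p_j(sw)$ does not depend on $w$. Since $\sum_w\Delta(w)=0$, the Cesàro means of $(a_j)$ tend to zero, and Lemma 2 gives (iii).

Assume (iii), and build the sign machine from that polynomial $f$. The two states holding $\theta$ admit both words and have the same successors, so merging them gives an encoder. Seen from either state, all words of later episodes have mean zero. Its occupancy therefore has mean $(1-\gamma)(1-\delta)\theta f(\gamma)=0$ for $\gamma\in\Gamma$. The two occupancies agree while the next-word laws differ, which gives (ii). □

*Proof of Corollary 1.* If $1/K_\Gamma\le1/4$, then $\prod_\Gamma\gamma\ge3/4$. The function $\prod_\Gamma\frac{\gamma-z}{\gamma(1-\gamma z)}=1+\sum a_jz^j$ has modulus at most $4/3$ on the unit circle. Parseval's identity gives $\sum a_j^2\le7/9$, so Lemma 2 applies.

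Conversely, let $f$ satisfy (iii), so that every $\gamma\in\Gamma$ exceeds $1/2$. By (7), $P=(1-z)^2f$ is bounded by $6$ on $\mathbb D_{3/4}$, while $P(1/4)\ge\frac9{16}\cdot\frac23=\frac38$. By (8), $1/K_\Gamma\le\frac34\log16<2.1$. □

*Proof of Proposition 2.* With $\Delta=q_s-q_{s'}$, Equation (1) gives

$$m_\gamma(s)-m_\gamma(s')=(1-\gamma)\Delta+\gamma\sum_w\Delta(w)m_\gamma(sw)+\gamma\sum_wq_{s'}(w)\big(m_\gamma(sw)-m_\gamma(s'w)\big).$$

The last term has norm at most $\gamma\epsilon$ by closure. Hence $\epsilon\ge(1-2\gamma)\|\Delta\|_1-\gamma\epsilon$. □

### B.2 The exact loss at one discount (Theorem 1 and Corollary 2)

*Proof of Theorem 1.* The case $\gamma\le1/2$ follows from Proposition 1. For any prediction $\hat q$ read from $\phi(S)$,

$$\ell(\phi)\le\mathbb E\,\mathrm{KL}(q_S\,\|\,\hat q).\tag{9}$$

Since $q_s\le m_\gamma(s)/(1-\gamma)$, the choice $\hat q=m_\gamma$ gives the upper bound. For the lower bound we use the set machine.

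*Step 1 (closure).* The law $\nu_i^\theta$ has full support and the cue is uniform, so the machine is irreducible. Neither the support of the next word nor the update depends on the old cue. Dropping $\theta$ therefore defines an encoder.

*Step 2 (cancellation).* Let $i\ge i_0$, and draw $A\sim\nu_i^\theta$ and then $A'\sim D_i(A)$. Elements belong to $A'$ independently. An element other than $\theta$ does so with probability $(1-1/\kappa_i)/(\kappa_i-1)=1/\kappa_i$, and $\theta$ does so with probability $\delta/(\kappa_i-1)$. The laws of $A$ and $A'$ are thus product measures that differ from $\nu_i$ only in the coordinate $\theta$. Comparing that coordinate gives

$$\nu_i^\theta+(\kappa_i-1)\,\mathbb E_{A\sim\nu_i^\theta}D_i(A)=\kappa_i\,\nu_i.\tag{10}$$

*Step 3 (occupancy).* At a state $s$ with count $i$, define the word law

$$\Pi_i=\bigotimes_{l\le i}\nu_l\otimes\bigotimes_{l>i}D_l(A_l)\otimes U,$$

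where $l$ ranges over $[i_0,N]$. For $i\ge2$ we have $q_s+(\kappa_i-1)\,\mathbb E\,\Pi_{i-1}=\kappa_i\Pi_i$, the expectation being over the next state. For $i\ge i_0$ this is (10) tensored with the other components of (3), and for $i<i_0$ all three laws coincide. At $i=1$ we have $q_s=\Pi_1$. Since $\gamma\kappa_{i-1}=\kappa_i-1$ and $(1-\gamma)\kappa_N=1-\gamma^N$, the function

$$s\mapsto(1-\gamma)\kappa_i\Pi_i+\gamma^i\Pi_N$$

solves the Bellman equation (1). That equation has a unique solution, so this function is $m_\gamma$. It does not depend on $\theta$, and the occupancy state is therefore a coarsening of our encoder.

*Step 4 (loss).* Under the stationary law, $i$ is uniform, and $\theta$ is uniform given the encoder. A step $i\ge i_0$ loses

$$I(\theta;A_i)=\mathrm{KL}(\nu_i^\theta\,\|\,\nu_i)-\mathrm{KL}(\bar\nu_i\,\|\,\nu_i),\qquad\bar\nu_i=\frac1M\sum_\theta\nu_i^\theta.$$

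The first term is the divergence between Bernoulli laws of means $1-\delta$ and $1/\kappa_i$, which tends to $\log\kappa_i$ as $\delta\to0$. Under $\nu_i$, the $M$ ratios $\nu_i^\theta/\nu_i$ are independent, have mean one and are at most $\kappa_i$. The second term is therefore at most $\chi^2(\bar\nu_i\|\nu_i)\le\kappa_i/M$. Letting $M\to\infty$ and $\delta\to0$ gives

$$L(\{\gamma\})\ge\frac1N\sum_{i=i_0}^N\log\kappa_i,$$

and the right side tends to $\log\frac1{1-\gamma}$ as $N\to\infty$. □

*Proof of Corollary 2.* Let the set machine generate the observations. An action $a\in[M]$ does not affect them, and earns reward $\mathbf 1[a=\theta]$, which is appended to the next word. Under the uniform policy these rewards are independent Bernoulli variables of mean $1/M$, independent of the observations. Every occupancy is tensored with that law, so dropping $\theta$ still preserves it. A policy on the occupancy state must guess a uniform cue, and earns $1/M$.

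Choose $1-\delta$ different from all the numbers $1/\kappa_l$ and $1/(\kappa_l-1)$. At every step $i\ge i_0$, the cue $\theta$ is then the unique element that the next-word law includes in some subset with probability $1-\delta$. A policy on the causal state can read it and earn at least $1-i_0/N$. Take $M$ and $N$ large. □

### B.3 The verse machine (Lemma 1)

*Step 1 (stability).* By induction, the coordinates of $y_t$ sum to zero and those of $r_t$ sum to one. We claim that $\|y_t\|_\infty\le5$ at all times, and that $\|y_t\|_\infty\le2$ at block boundaries. If the first bound holds before time $t$, then (4) gives

$$\|r_t-u\|_\infty\le\frac1{2n}.\tag{11}$$

Suppose a block starts from $y$ with $\|y\|_\infty\le2$. The numbers $2-y(w)$ lie in $[0,4]$ and sum to $2n$. The rounding therefore exists, with $c(w)\in\{0,\dots,4\}$ and $|y(w)+c(w)-2|\le1$. Within the block, (5) and (11) give

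$$-5\le y(w)-2n\cdot\frac3{2n}\le y_t(w)\le y(w)+c(w)\le3.$$

At its end the coordinate equals $y(w)+c(w)-2-\sum_t(r_t-u)(w)$, whose modulus is at most $2$. This proves the claim for the verse.

In the coda, $\|y_t\|_\infty\le2$ and $\|y_t-y_{t-1}\|_\infty\le1/(2n)$, so the emission laws are probability vectors. Every verse has positive probability after every other. Hence the machine is irreducible, the admissible next words depend only on the prefix, and dropping $v$ defines an encoder.

*Step 2 (loss).* Since $c!\le24^{c/4}$ for $c\le4$, each block has at least $(2n)!/24^{n/2}\ge(n/3.1)^{2n}$ arrangements. Thus $\log|V|\ge2nB\log(n/3.1)$. The stationary law of the verse is uniform. For consecutive verses $v,v'$, the chain rule gives

$$\ell(\phi)=\frac{I(v;v')}{2nB+4n+d}.$$

The numerator tends to $\log|V|$ as $\delta\to0$, so the loss exceeds $\log(n/4)$ for large $B$ and small $\delta$.

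*Step 3 (occupancy).* Each coda ends with $d$ zero vectors, so the sequences $y$ of successive episodes concatenate into one bounded sequence with the same formula for $r_t$. Let $s$ be the state after word $t$. Conditionally on $s$, the expectation of each later $e_{w_i}$ equals that of

$$r_i+y_i-y_{i-1}=u+(G*y)_i,$$

where $*$ denotes convolution with the coefficients of $G$. Split $y$ into its part $y^-$ at times up to $t$ and its part at later times. Then

$$m_\gamma(s)=u+(1-\gamma)\sum_{j\ge0}\gamma^j(G*y^-)_{t+1+j}+G(\gamma)\,(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E[y_{t+1+j}\mid s].$$

The first sum involves only $y_{t-d+1},\dots,y_t$, which the encoder determines. The last term has supremum norm at most $5|G(\gamma)|$, which gives the first bound in (6). For the second, $r_i(w)\ge1/(2n)$ by (11), while summation by parts gives $\|\sum_j\gamma^j(y_{t+1+j}-y_{t+j})\|_\infty\le10$. □

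### B.4 Lower bounds (Theorems 2 and 3)

We use Newman's inequality (Newman, 1976; Borwein & Erdélyi, 1995, Section 6.1). For distinct $\beta_i\ge0$ and real $\alpha_i$, the function $Q(t)=\sum_i\alpha_ie^{-\beta_it}$ satisfies $\|Q'\|\le11(\sum_i\beta_i)\|Q\|$, where the norms are suprema over $t\ge0$.

**Lemma 3 (A filter with prescribed zeros).** *If $\Lambda=\sum_{\gamma\in\Gamma}\log(1/\gamma)\le1/22$, there is a polynomial $1-z+\sum_{j=1}^dg_jz^j$ that vanishes on $\Gamma$ and has $\sum_j|g_j|\le23\Lambda$.*

*Proof.* Let $Q$ lie in the span of the functions $t\mapsto\gamma^t$, $\gamma\in\Gamma$. Every $t\ge0$ is within distance one of a positive integer, so $\|Q\|\le\sup_{j\ge1}|Q(j)|+11\Lambda\|Q\|$. Hence

$$|Q(1)-Q(0)|\le11\Lambda\|Q\|\le22\Lambda\sup_{j\ge1}|Q(j)|.$$

The span is finite-dimensional. By Dini's theorem on its unit sphere, there is a $d$ for which $|Q(1)-Q(0)|\le23\Lambda\max_{1\le j\le d}|Q(j)|$ for all $Q$. The Hahn–Banach theorem gives $g$ with $\sum|g_j|\le23\Lambda$ and $Q(1)-Q(0)=\sum_jg_jQ(j)$ for all $Q$. Take $Q(t)=\gamma^t$. □

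*Lower bound in Theorem 2.* Put $x=\min\{n,K_\Gamma/240\}$. We show that $L_n(\Gamma)\ge\log(x/5)$, which is trivial for $x<5$. Otherwise let $n'=\lfloor x\rfloor\ge4x/5$. Since $K_\Gamma\ge1200$, we have $\Lambda\le1.001/K_\Gamma$, and Lemma 3 gives a filter with $\sum|g_j|\le24/K_\Gamma\le1/(10n')$. By Lemma 1, the verse machine on $n'$ words has an encoder that determines $m_\gamma$ for all $\gamma\in\Gamma$ and loses at least $\log(n'/4)\ge\log(x/5)$. The occupancy state is coarser, so it loses at least as much. □

*Lower bound in Theorem 3.* Put $k=\lceil\log(1/\epsilon)\rceil+3\le5\log(1/\epsilon)$ and $x=\min\{n,K/(480k)\}$. It again suffices to obtain loss $\log(x/5)$ when $x\ge5$. Let $n'=\lfloor x\rfloor$, $\rho=1-1/K$ and $\sigma=48k/K\le1/(10n')$.

Choose $k$ distinct points $z_i\in[\rho^2,\rho]$. Since $K\ge2400k$, they have $\Lambda\le2.002k/K\le1/22$. Let $\tilde G$ be their filter from Lemma 3, and set $G(z)=\tilde G(\rho z)$. Then $G$ has the form (4), with $\sum|g_j|\le1/K+23\Lambda\le\sigma$.

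On the closed unit disc, $|\tilde G(z)|\le|1-z|+\sigma\le2|1+\sigma-z|$. Divide $\tilde G(z)/(1+\sigma-z)$ by the Blaschke product with zeros $z_i$ and apply the maximum principle. For $z\in[\rho^2,\rho]$ this gives

$$|\tilde G(z)|\le2\Big(\sigma+\frac2K\Big)\prod_i\frac{|z-z_i|}{1-zz_i}\le4\sigma\,3^{-k},$$

because each factor is at most $(\rho-\rho^2)/(1-\rho^3)\le1/3$. Thus $|G(\gamma)|\le4\sigma3^{-k}$ for all $\gamma\in[\rho,1)$.

Build the verse machine on $n'$ words from $G$. For these $\gamma$ we have $1-\gamma\le1/(40n')$, so every occupancy coordinate is at least $1/(4n')$ by (6). For merged states, the ratio of corresponding coordinates is therefore at most

$$1+40n'|G(\gamma)|\le1+16\cdot3^{-k}\le1+\epsilon.$$

The encoder is $(K,\epsilon)$-accurate and loses at least $\log(n'/4)\ge\log(x/5)$. □

### B.5 Upper bounds (Theorems 2 and 3)

The bound $\log n$ follows from (2). For the other bound, fix one class of the encoder. For each word $w$, choose a state $s_w$ in that class that maximizes $q_s(w)$, and set

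$$b_j=\sum_wp_j(s_w)(w),\qquad b(z)=\sum_{j\ge0}b_jz^j,\qquad\Psi(\lambda)=\lambda\,b(1-\lambda).$$

The coefficients are bounded and nonnegative. The law $\hat q(w)=q_{s_w}(w)/b_0$ satisfies $q_s\le b_0\hat q$ throughout the class. By (9), a bound $b_0\le C$ for all classes gives loss at most $\log C$. What we know about $b$ is that

$$\Psi(1-\gamma)=\sum_wm_\gamma(s_w)(w).\tag{12}$$

**Lemma 4 (A disc at the scale $1/b_0$).** *Let $b$ be any series with bounded nonnegative coefficients and $b_0\ge4$. Suppose that $\Psi\le2$ on $(0,\lambda_*]$ and $\Psi(\lambda_*)<2$. Then there is a $\mu\in(\lambda_*,2/b_0]$ such that*

$$P(z)=\frac{(1-z)^2b(z)-(1-z)}\mu$$

*satisfies $P(1-\mu)=1$ and $|P|\le18$ on $\mathbb D_\mu$.*

*Proof.* Since $\Psi(\lambda)\ge b_0\lambda$, there is a least $\mu>\lambda_*$ with $\Psi(\mu)=2$, and $\mu\le2/b_0\le1/2$. This gives $P(1-\mu)=1$. We have $\Psi\le2$ on $(0,\mu]$, and hence $\Psi\le4$ on $(0,2\mu]$, because $b$ is nondecreasing on $[0,1)$. On $\mathbb D_\mu$ we have $1-|z|\le|1-z|\le2\mu$, and (7) gives $|(1-z)^2b(z)|\le4\mu\,\Psi(1-|z|)\le16\mu$. □

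*Upper bound in Theorem 3.* By (12) and accuracy, $|\Psi-1|\le\epsilon$ on $(0,1/K]$. If $b_0\ge4$, apply Lemma 4 with $\lambda_*=1/K$. On the slit $[1-1/K,1)$ we then have $|P|\le\epsilon$.

In the unit disc slit along $[a,1)$, the harmonic measure of the slit seen from the origin is $\frac2\pi\arcsin\frac{1-a}{1+a}\ge\frac{1-a}\pi$ (classical; see Garnett & Marshall, 2005). After rescaling, our slit has harmonic measure $\omega\ge1/(\pi K\mu)$ from the centre of $\mathbb D_\mu$. Subharmonicity of $\log|P|$ gives $1\le18\,\epsilon^\omega$. With $\mu\le2/b_0$ this yields $b_0\le2\pi(\log18)K/\log(1/\epsilon)$. In all cases, $b_0\le\max\{4,19K/\log(1/\epsilon)\}$. □

*Upper bound in Theorem 2.* Now (12) says that $b(\gamma)=1/(1-\gamma)$ for $\gamma\in\Gamma$. We show that this forces $b_0\le\max\{4,8K_\Gamma\}$. The difficulty is that $\Psi$ may be large between and beyond the prescribed points, so we first replace $b$ by an extremal series.

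*Step 1 (pairing the discounts).* Let $\gamma_1=\min\Gamma$ and $\lambda_1=1-\gamma_1$. Since $b_0\le1/\lambda_1$, we may assume $1/K_\Gamma>8\lambda_1$. Group the other discounts by the interval $(2^{-i-1}\lambda_1,2^{-i}\lambda_1]$, $i\ge0$, that contains $1-\gamma$. Delete one member of each group of odd size, which removes at most $2\lambda_1$ from $\sum(1-\gamma)$. There remain $k=2h+1$ discounts $\gamma_1<\dots<\gamma_k$, and the numbers $\lambda_i=1-\gamma_i$ satisfy

$$\lambda_{2i}\le2\lambda_{2i+1}\quad(1\le i\le h),\qquad\sum_i\lambda_i\ge\frac3{4K_\Gamma}.\tag{13}$$

We keep only the equations $b(\gamma_i)=1/\lambda_i$.

*Step 2 (an extremal series).* For $\eta\in(0,1)$, the coefficients $(1-\eta)b_j+\eta$ satisfy the same equations. Truncate them at a large degree $T$ and restore the equations by adjusting the coefficients of $z,\dots,z^k$. The adjustments tend to zero as $T\to\infty$, so they preserve nonnegativity. Since $\eta$ is arbitrary, it suffices to bound $b_0$ for polynomial solutions.

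We may therefore let $b$ maximize $b_0$ among nonnegative solutions of degree at most $T$, and assume $b_0\ge4$. This linear program is feasible and bounded. Duality gives a function $c(t)=\sum_i\alpha_i\gamma_i^t$ with $c(0)\ge1$, and with $c(j)\ge0$ and $b_jc(j)=0$ for $1\le j\le T$. By Rolle's theorem, $c$ has at most $k-1=2h$ real zeros, counted with multiplicity.

*Step 3 (sign changes).* Let $R$ be the number of maximal runs of consecutive integers in $J=\{j\ge1:b_j>1\}$. Consider a maximal run of $a$ consecutive zeros of $c$ in $\{1,\dots,T\}$. It contains at most $\lceil a/2\rceil$ runs of $J$. If it does not contain $T$, then $c$ is positive at both neighbouring integers. The number of zeros between them is then even, and so at least $2\lceil a/2\rceil$. If it contains $T$, it still accounts for at least $2\lceil a/2\rceil-1$ zeros. Hence $2R-1\le2h$, and $R\le h$.

The coefficients of

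$$F(z)=b(z)-\frac1{1-z}=\sum_{j\ge0}(b_j-1)z^j$$

are positive exactly on $\{0\}\cup J$, so they change sign at most $2R+1\le k$ times. By Descartes' rule for power series (Pólya & Szegő, 1976, Part V), the number of zeros of $F$ in $(0,1)$, with multiplicity, is at most the number of these sign changes. Its zeros there are thus exactly $\gamma_1,\dots,\gamma_k$, and all are simple.

*Step 4 (conclusion).* Since $F(0)>0$ and $k$ is odd, $F\le0$ on each interval $[\gamma_{2i-1},\gamma_{2i}]$ and on $[\gamma_k,1)$. For $z\in[\gamma_{2i},\gamma_{2i+1}]$, monotonicity and (13) give $(1-z)b(z)\le\lambda_{2i}/\lambda_{2i+1}\le2$. Hence $\Psi\le2$ on $(0,\lambda_1]$, and $\Psi(\lambda_1)=1$.

Lemma 4 applies with $\lambda_*=\lambda_1$, and its function $P$ vanishes at every $\gamma_i$. By (8) and (13),

$$\frac3{4K_\Gamma}\le\sum_i\lambda_i\le\mu\log18\le\frac{2\log18}{b_0}.$$

Therefore $b_0\le\frac83(\log18)K_\Gamma<8K_\Gamma$. □
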